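\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs,thm-restate}

\newcommand{\Sc}{\mathsf{S}}
\newcommand{\Ac}{\mathsf{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{A}}
\newcommand{\ter}[1]{\mathcal{T}(#1)}
\newcommand{\teq}{\approx}
\newcommand{\tneq}{\not\approx}
\newcommand{\cat}{\mathbin{+\mkern-5mu+}}
\newcommand{\nf}{\rightsquigarrow}
\newcommand{\unit}{\mathsf{unit}}
\newcommand{\nth}{\mathsf{nth}}
\newcommand{\update}{\mathsf{update}}
\newcommand{\extract}{\mathsf{extract}}
\newcommand{\Int}{\mathsf{Int}}
\newcommand{\Elem}{\mathsf{Elem}}
\newcommand{\Seq}{\mathsf{Seq}}
\newcommand{\LIA}{\mathsf{LIA}}
\newcommand{\BASE}{\mathsf{BASE}}
\newcommand{\EXT}{\mathsf{EXT}}
\newcommand{\unsat}{\mathsf{unsat}}
\newcommand{\rn}[1]{\textsf{#1}}
\newcommand{\toS}{\Sc\colon\,}
\newcommand{\toA}{\Ac\colon\,}
\newcommand{\alt}{\ $\parallel$\newline}

\begin{document}
\pagestyle{plain}

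\title{A Short Correctness Proof\\ for Two SMT Calculi of Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The theory of sequences lets an SMT solver reason about vectors in terms of length, concatenation, reads and updates.
Sheng et al.\ gave two calculi for flat quantifier-free constraints in this theory, with an uninterpreted element sort.
Their main theorem says that a closed derivation tree refutes its input and that a saturated configuration has a model.
We give a self-contained proof of this theorem, for both calculi, from four short lemmas.
We fix a numerical length for every variable, obtain normal forms and verify updates by induction on that length, and give unconstrained positions default values.
The weak equivalence graph, the multiset ordering and the alignment of concatenations used in the original proof are not needed.
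\end{abstract}

\section{Introduction}
\label{sec:intro}

Programs that use vectors give rise to verification conditions in which lengths and concatenations occur together with array-style reads and updates.
Sheng et al.~\cite{Sheng22} express such conditions in a theory of finite sequences, for which they give two calculi, both implemented in the SMT solver cvc5.
The calculus $\BASE$ reduces reads and updates to concatenation, whereas $\EXT$ treats them with rules modeled on those for arrays.
Both work on flat quantifier-free constraints with an uninterpreted element sort, and neither is guaranteed to terminate.
The main theorem of~\cite{Sheng22} states that the answers they do give are correct: the input is unsatisfiable if a derivation tree closes, and satisfiable if some branch saturates.

The first claim is checked rule by rule.
The second requires a model, and most of the roughly thirty lemmas in~\cite{Sheng22} serve to build and verify one for $\EXT$.
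We prove the same theorem, for the same rules, from four lemmas.
Three changes account for the difference.

\begin{enumerate}
\item[$(i)$] We fix a solution of the arithmetic constraints before studying concatenations.
Normal forms then exist by induction on a natural number.
This induction uses only rewriting steps that apply in any context, so uniqueness of normal forms immediately implies that they respect concatenation.
This replaces a multiset ordering and a transformation of derivations.

\item[$(ii)$] For $\EXT$, we put the same element at every unconstrained position.
The original proof uses fresh elements, a weak equivalence graph to decide which positions must agree, and an induction along the paths of that graph.
With a single default, each update can be checked by looking only at the two sequences it relates.

\item[$(iii)$] We verify updates by induction on their length.
When an update is distributed over a concatenation, it is enough that the pieces are shorter.
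We need not prove that the pieces on both sides are atomic, or locate the piece that changes.
\end{enumerate}

We also give the argument for $\BASE$, which is not spelled out in~\cite{Sheng22}.
It requires a different choice of defaults, because $\BASE$ lacks the rule that keeps out-of-bounds reads consistent in $\EXT$.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:theory} recalls the theory.
Section~\ref{sec:calculi} states the rules and the theorem and defines the model.
Section~\ref{sec:conclusion} concludes.
All proofs are in the appendix, and none of them relies on a cited result.

\smallskip
\noindent{\bf Related work:}
The closest work is~\cite{Sheng22}, whose theory builds on a proposal of Bj{\o}rner et al.~\cite{Bjorner12}.
Besides the calculi and the theorem, we take from~\cite{Sheng22} the outline of the model: integers come from the arithmetic solution, elements from equivalence classes, and sequences from normal forms.
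Our uses of \rn{C-Split} for uniqueness, of \rn{Deq-Ext} for disequalities and of \rn{Nth-Concat}, \rn{Nth-Unit} and \rn{Nth-Split} for reads also follow that paper.
Our comparisons refer to its arXiv text; we have not examined the proofs in the journal version~\cite{Sheng23}.

Normal forms, and the idea of keeping them apart in the model, come from the string calculus of Liang et al.~\cite{Liang14}.
Interpreting an array by its reads, with a default value elsewhere, is a standard technique; see, e.g., de Moura and Bj{\o}rner~\cite{deMoura09}.
Our observation is that $\EXT$ propagates enough reads for this technique to work on atomic sequences, so the weak equivalences of Christ and Hoenicke~\cite{Christ15} can be avoided.
Ait El Hara et al.~\cite{AitElHara24} adapt the two calculi to sequences with an arbitrary first index, a variant we do not consider.

\section{Preliminaries}
\label{sec:prelim}

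We work in many-sorted first-order logic with equality $\teq$.
For a set $\Sc$ of formulas, $\ter{\Sc}$ is the set of terms occurring in $\Sc$, and $\Sc\models\varphi$ denotes entailment with all function symbols uninterpreted.
When $\Sc$ is understood, we write $s\equiv t$ for $\Sc\models s\teq t$ and call $s$ and $t$ \emph{equivalent}.
This relation is a congruence.
The signature $\Sigma_\LIA$ of linear integer arithmetic has the sort $\Int$, the numerals, $+$, $-$ and $\leq$.
Entailment between $\Sigma_\LIA$-formulas over the integers is written $\models_\LIA$.

The entries of a finite sequence $\sigma$ are $\sigma[0],\ldots,\sigma[|\sigma|-1]$.
An integer $p$ is \emph{in bounds} for $\sigma$ if $0\le p<|\sigma|$.
Juxtaposition denotes concatenation.

\section{A Theory of Sequences}
\label{sec:theory}

The theory $T_\Seq$ extends integer arithmetic with a sort $\Elem$, interpreted as any nonempty set, and a sort $\Seq$, interpreted as the finite sequences over that set.
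It has symbols for the empty sequence $\epsilon$, the one-element sequence $\unit(c)$, the length $|\sigma|$, and the concatenation $\sigma_1\cat\cdots\cat\sigma_n$ with $n\geq2$.
There are three further symbols.
\begin{itemize}
\item $\nth(\sigma,p)$ is $\sigma[p]$ if $p$ is in bounds. On other arguments the function $\nth$ is unconstrained.
\item $\update(\sigma,p,c)$ is $\sigma$ with entry $p$ replaced by $c$ if $p$ is in bounds, and $\sigma$ otherwise.
\item $\extract(\sigma,p,q)$ is the block of $\min(q,|\sigma|-p)$ entries of $\sigma$ starting at $p$ if $p$ is in bounds and $q>0$, and is empty otherwise.
\end{itemize}
Let $\sigma=\sigma_1\cdots\sigma_n$ and $p_m=|\sigma_1|+\cdots+|\sigma_{m-1}|$.
Since $p-p_m$ is in bounds for $\sigma_m$ exactly when $p_m\le p<p_{m+1}$, we have
\begin{align}
\sigma[p]&=\sigma_m[p-p_m] \qquad\text{if } p_m\le p<p_{m+1},\label{eq:nth}\\
\update(\sigma,p,c)&=\update(\sigma_1,p-p_1,c)\cdots\update(\sigma_n,p-p_n,c),\label{eq:update}
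\end{align}
where the second identity holds for every integer $p$.

Below, $i,j$ are integer variables, $e,u,v$ are element variables, and $a,b,k,w,x,y,z$ are sequence variables.

\section{Calculi}
\label{sec:calculi}

The definitions and rules in this section are those of~\cite{Sheng22}, in more compact notation.
A \emph{configuration} is $\unsat$ or a pair $(\Sc,\Ac)$ of finite sets of constraints of the following form.

\medskip
\noindent\textbf{Assumption 1.}
{\itshape
Variables have sort $\Int$, $\Elem$ or $\Seq$.
Each member of $\Sc$ is a flat literal: an equality or disequality between variables, or an equality between a variable and a function symbol applied to variables.
For each sequence variable $x$ of $\Sc$ there is a literal $\ell_x\teq|x|$ in $\Sc$.
The members of $\Ac$ are flat $\Sigma_\LIA$-literals and disjunctions of these.}

\medskip
\noindent
This is the setting of~\cite{Sheng22}.
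There the restriction on sorts is implicit, and the signature of $\Ac$ is presupposed by the use of $\models_\LIA$.
We call a literal $e\teq\nth(y,i)$ of $\Sc$ a \emph{read}, and a literal $x\teq\update(y,i,v)$ of $\Sc$ an \emph{update}.

We identify $\epsilon$, sequence variables and concatenations of variables with \emph{words} over the sequence variables of $\Sc$.
In each $\equiv$-class of these variables we fix a \emph{representative}.

\begin{definition}
\label{def:nf}
A \emph{step} replaces a letter $y$ of a word by a term $t\equiv y$, where $t$ is either $\epsilon$, or a concatenation $x_1\cat\cdots\cat x_n\in\ter{\Sc}$ with $x_m\not\equiv\epsilon$ for at least two indices $m$.
A variable to which no step applies is \emph{atomic}, and an atomic representative is an \emph{atom}.
An \emph{expansion} of a word is obtained by performing zero or more steps until all letters are atomic, and then replacing each letter by its representative.
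A word $\bar w$ is a \emph{normal form} of $x$, written $x\nf\bar w$, if it is an expansion of $x$ or of a concatenation $t$ with $x\teq t\in\Sc$.
\end{definition}

\noindent
Equivalent variables admit the same steps, so expansions are words of atoms.
The relation $x\nf\bar w$ is the relation $\Sc\models^{\ast}_{\cat}x\teq\bar w$ of~\cite[Definition~6]{Sheng22}: the first two clauses of that definition supply the starting word, and the third is a step.

A rule has one or more conclusions, separated by $\parallel$.
A conclusion is $\unsat$ or lists constraints to be added to $\Ac$ and to $\Sc$.
These are flattened first: subterms are named by variables, and the equations defining the names are added too, as is $\ell_k\teq|k|$ for each new sequence variable $k$.
We continue to write conclusions in unflattened form.
Variables that occur only in a conclusion are fresh, and a rule applied again to the same premises reuses them.

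An application is \emph{redundant} if one of its conclusions is already contained in the configuration.
A \emph{derivation tree} is a finite tree of configurations in which the children of each inner node are the results of one non-redundant application.
It is \emph{closed} if every leaf is $\unsat$.
A pair $(\Sc,\Ac)$ is \emph{saturated} with respect to a set of rules if all their applications to it are redundant.
In that case no rule of the set with conclusion $\unsat$ applies, and any other rule of the set whose premises hold has a conclusion that is already present.
We say that the rule \emph{gives} this conclusion.

\subsection{Basic Calculus}

\begin{figure}[t]
\centering\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}l@{\quad}p{0.33\textwidth}@{\quad}p{0.49\textwidth}@{}}
\toprule
\textbf{Rule}&\textbf{Premises}&\textbf{Conclusions}\\
\midrule
\rn{A-Conf}&$\Ac\models_\LIA\bot$&$\unsat$\\
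\rn{S-Conf}&$\Sc\models\bot$&$\unsat$\\
\rn{A-Prop}&$\Ac\models_\LIA s\teq t$;\ \ $s,t\in\ter{\Sc}$&$\toS s\teq t$\\
\rn{S-Prop}&$s\equiv t$;\newline $s,t\in\ter{\Sc}$ are $\Sigma_\LIA$-terms&$\toA s\teq t$\\
\rn{S-A}&$i,j\in\ter{\Sc}\cap\ter{\Ac}$&$\toA i\teq j\ \parallel\ \toA i\tneq j$\\
\rn{L-Intro}&$s\in\ter{\Sc}$ of sort $\Seq$&$\toS |s|\teq|s|{\downarrow}$\\
\rn{L-Valid}&$x\in\ter{\Sc}$&$\toS x\teq\epsilon\ \parallel\ \toA\ell_x>0$\\
\rn{U-Eq}&$\unit(u)\equiv\unit(v)$&$\toS u\teq v$\\
\rn{C-Eq}&$x\nf\bar w$;\ \ $y\nf\bar w$&$\toS x\teq y$\\
\rn{C-Split}&$x\nf\bar w\,a\,\bar z$;\ \ $x\nf\bar w\,b\,\bar z'$&
 $\toA\ell_a>\ell_b$;\ \ $\toS a\teq b\cat k$\alt
 $\toA\ell_a<\ell_b$;\ \ $\toS b\teq a\cat k$\alt
 $\toA\ell_a\teq\ell_b$;\ \ $\toS a\teq b$\\
\rn{Deq-Ext}&$x\tneq y\in\Sc$&
 $\toA\ell_x\tneq\ell_y$\alt
 $\toA\ell_x\teq\ell_y,\ 0\le i<\ell_x$;\newline
 $\toS u\teq\nth(x,i),\ v\teq\nth(y,i),\ u\tneq v$\\
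\bottomrule
\end{tabular}
\caption{Core rules. The term $|s|{\downarrow}$ is $0$, $1$, $|y|$ or $|x_1|+\cdots+|x_n|$ when $s$ is $\epsilon$, $\unit(u)$, $\update(y,i,v)$ or $x_1\cat\cdots\cat x_n$, respectively, and is $|s|$ otherwise.}
\label{fig:core}
\end{figure}

\begin{figure}[t]
\centering\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}l@{\quad}p{0.28\textwidth}@{\quad}p{0.53\textwidth}@{}}
\toprule
\textbf{Rule}&\textbf{Premises}&\textbf{Conclusions}\\
\midrule
\rn{R-Extract}&$x\teq\extract(y,i,j)\in\Sc$&
 $\toA i<0\vee i\ge\ell_y\vee j\le0$;\ \ $\toS x\teq\epsilon$\alt
 $\toA 0\le i<\ell_y,\ j>0,\ \ell_k\teq i$,\newline
 $\ell_x\teq\min(j,\ell_y-i)$;\ \ $\toS y\teq k\cat x\cat k'$\\
\rn{R-Nth}&$e\teq\nth(y,i)\in\Sc$&
 $\toA i<0\vee i\ge\ell_y$\alt
 $\toA 0\le i<\ell_y,\ \ell_k\teq i$;\newline
 $\toS y\teq k\cat\unit(e)\cat k'$\\
\rn{R-Update}&$x\teq\update(y,i,v)\in\Sc$&
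 $\toA i<0\vee i\ge\ell_y$;\ \ $\toS x\teq y$\alt
 $\toA 0\le i<\ell_y,\ \ell_k\teq i,\ \ell_{k'}\teq1$;\newline
 $\toS y\teq k\cat k'\cat k''$, $x\teq k\cat\unit(v)\cat k''$\\
\bottomrule
\end{tabular}
\caption{Reduction rules. Here $s\teq\min(t,t')$ stands for the three constraints $s\teq t\vee s\teq t'$, $s\le t$ and $s\le t'$.}
\label{fig:red}
\end{figure}

The rules of $\BASE$ are listed in Figures~\ref{fig:core} and~\ref{fig:red}.
The core rules are shared with $\EXT$, and two lemmas describe their effect.
For both, let $(\Sc,\Ac)$ be saturated with respect to the core rules other than \rn{Deq-Ext}.
Since \rn{A-Conf} does not apply, we can fix an assignment $\I$ of integers to all integer variables that satisfies $\Ac$.
A conclusion whose arithmetic part is false under $\I$ is then never the one that a rule gives.
Define the \emph{weight} of a sequence variable $x$ of $\Sc$ as $\lambda(x)=\I(\ell_x)$, and the weight of a word as the sum of the weights of its letters.

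\begin{restatable}{lemma}{lemarith}
\label{lem:arith}
The following hold for the variables of $\Sc$.
\begin{enumerate}
\item[(a)] $\I(i)=\I(j)$ iff $i\equiv j$. Moreover, $\I$ satisfies every $\Sigma_\LIA$-literal of $\Sc$.
\item[(b)] Equivalent sequence variables have the same weight.
If $x$ is equivalent to a term $\epsilon$, $\unit(u)$, $\update(y,i,v)$ or $x_1\cat\cdots\cat x_n$ of $\ter{\Sc}$, then $\lambda(x)$ is $0$, $1$, $\lambda(y)$ or $\lambda(x_1\cdots x_n)$, respectively.
\item[(c)] $\lambda(x)\ge0$, with equality iff $x\equiv\epsilon$.
\end{enumerate}
\end{restatable}

\begin{restatable}{lemma}{lemnf}
\label{lem:nf}
Every sequence variable $x$ of $\Sc$ has exactly one normal form $N(x)$, and its weight is $\lambda(x)$. Moreover:
\begin{enumerate}
\item[(a)] If $x\teq x_1\cat\cdots\cat x_n\in\Sc$, then $N(x)=N(x_1)\cdots N(x_n)$.
\item[(b)] $N(x)=N(y)$ iff $x\equiv y$. For an atom $a$, $N(x)=a$ iff $x\equiv a$.
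\end{enumerate}
\end{restatable}

\subsection{Extended Calculus}

The calculus $\EXT$ is obtained from $\BASE$ by replacing \rn{R-Nth} and \rn{R-Update} with the rules of Figure~\ref{fig:ext}.
Two symmetries matter for our proof.
An update $x\teq\update(y,i,v)$ is distributed over the normal form of $x$ as well as that of $y$, and \rn{Nth-Update} carries reads from $x$ to $y$ as well as from $y$ to $x$.

\begin{figure}[t]
\centering\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}p{0.17\textwidth}@{\ \ }p{0.28\textwidth}@{\ \ }p{0.51\textwidth}@{}}
\toprule
\textbf{Rule}&\textbf{Premises}&\textbf{Conclusions}\\
\midrule
\rn{Nth-Concat}&$e\teq\nth(y,i)\in\Sc$;\newline $y\nf w_1\cdots w_n$&
 $\toA i<0\vee i\ge\ell_y$\alt
 one conclusion for each $m$:\newline
 $\toA o_m\le i<o_{m+1}$;\ \ $\toS e\teq\nth(w_m,i-o_m)$\\
\rn{Update-Concat}&$x\teq\update(y,i,v)\in\Sc$;\newline $y\nf w_1\cdots w_n$&
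 $\toS x\teq z_1\cat\cdots\cat z_n$,\newline
 $z_m\teq\update(w_m,i-o_m,v)$ for all $m$\\
\rn{Update-Concat-Inv}&$x\teq\update(y,i,v)\in\Sc$;\newline $x\nf w_1\cdots w_n$&
 $\toS y\teq z_1\cat\cdots\cat z_n$,\newline
 $w_m\teq\update(z_m,i-o_m,v)$ for all $m$\\
\rn{Nth-Unit}&$e\teq\nth(y,i)\in\Sc$;\newline $y\equiv\unit(u)$&
 $\toA i<0\vee i>0$\alt
 $\toA i\teq0$;\ \ $\toS e\teq u$\\
\rn{Update-Unit}&$x\teq\update(y,i,v)\in\Sc$;\newline $y\equiv\unit(u)$&
 $\toA i<0\vee i>0$;\ \ $\toS x\teq\unit(u)$\alt
 $\toA i\teq0$;\ \ $\toS x\teq\unit(v)$\\
\rn{Nth-Intro}&$x\teq\update(y,i,v)\in\Sc$&
 $\toS e\teq\nth(y,i),\ e'\teq\nth(x,i)$\\
\rn{Nth-Update}&$\nth(z,j)\in\ter{\Sc}$;\newline $x\teq\update(y,i,v)\in\Sc$;\newline $z\equiv x$ or $z\equiv y$&
 $\toA j<0\vee j\ge\ell_z$\alt
 $\toA i\teq j,\ 0\le j<\ell_z$;\ \ $\toS\nth(x,j)\teq v$\alt
 $\toA i\tneq j,\ 0\le j<\ell_z$;\newline $\toS\nth(x,j)\teq\nth(y,j)$\\
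\rn{Update-Bound}&$x\teq\update(y,i,v)\in\Sc$&
 $\toA0\le i<\ell_y$;\ \ $\toS\nth(y,i)\tneq v$\alt
 $\toS x\teq y$\\
\rn{Nth-Split}&$\nth(x,i),\nth(y,j)\in\ter{\Sc}$;\newline $i\teq j\in\Ac$&
 $\toS x\teq y\ \parallel\ \toS x\tneq y$\\
\bottomrule
\end{tabular}
\caption{Extended rules. The index $m$ ranges over $1,\ldots,n$, and $o_m$ is $\ell_{w_1}+\cdots+\ell_{w_{m-1}}$, with $o_1$ read as $0$ and $i-o_1$ as $i$.}
\label{fig:ext}
\end{figure}

\subsection{Correctness}
\label{sec:correctness}

\begin{theorem}[{\cite[Theorem~1]{Sheng22}}]
\label{thm:main}
Let $X$ be $\BASE$ or $\EXT$, and let $T$ be a derivation tree of $X$ whose root $(\Sc_0,\Ac_0)$ satisfies Assumption~1.
\begin{enumerate}
\item If every leaf of $T$ is $\unsat$, then no $T_\Seq$-interpretation satisfies $\Sc_0\cup\Ac_0$.
\item If a node $(\Sc,\Ac)$ of $T$ is saturated with respect to $X$, then some $T_\Seq$-interpretation satisfies both $\Sc\cup\Ac$ and $\Sc_0\cup\Ac_0$.
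\end{enumerate}
\end{theorem}

\noindent
The original statement also places all integer equalities and disequalities of the input in $\Sc_0$.
We do not need this normalization.

\paragraph{Model construction steps}
Let $(\Sc,\Ac)$ be saturated with respect to $X$, and let $\I$, $\lambda$ and $N$ be as above.
Say that $x$ is \emph{read at $p$ with result $e$} if $\Sc$ contains a read $e\teq\nth(z,j)$ with $z\equiv x$ and $\I(j)=p$.
By Lemma~\ref{lem:arith}(a) and congruence,
\begin{equation}
\label{eq:result}
\text{any two results of reading $x$ at $p$ are equivalent.}
\end{equation}
A read $e\teq\nth(y,i)$ is \emph{in bounds} if $0\le\I(i)<\lambda(y)$.
The following steps define the interpretation $\M$ for Item~2.
Anything that neither they nor the theory determine is chosen arbitrarily.

\begin{enumerate}
\item\label{step:sort}
$\M(\Elem)$ consists of the $\equiv$-classes of element variables of $\Sc$, a further element $d$, and a further element $d_a$ for each atom $a$, all distinct.
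\item\label{step:var}
$\M(i)=\I(i)$, and $\M(e)$ is the class of $e$.
\item\label{step:atom}
Each atom $a$ receives a sequence $\M(a)$ of length $\lambda(a)$.
If $a\equiv\unit(u)$ for some $\unit(u)\in\ter{\Sc}$, we call $a$ a \emph{unit atom} and set $\M(a)=\langle\M(u)\rangle$.
Here $\lambda(a)=1$ by Lemma~\ref{lem:arith}(b), and the choice of $u$ is immaterial by \rn{U-Eq}.
For every other atom:
 \begin{itemize}
 \item if $X=\BASE$, every entry of $\M(a)$ is $d_a$;
 \item if $X=\EXT$, the entry $\M(a)[p]$ is $\M(e)$ if $a$ is read at $p$ with result $e$, and is $d$ if $a$ is not read at $p$. This is unambiguous by~\eqref{eq:result}.
 \end{itemize}
\item\label{step:seq}
If $N(x)=a_1\cdots a_n$, then $\M(x)=\M(a_1)\cdots\M(a_n)$.
This agrees with Step~\ref{step:atom} on atoms, as $N(a)=a$.
\item\label{step:nth}
For each read $e\teq\nth(y,i)$ that is not in bounds, $\M(\nth)$ maps $(\M(y),\M(i))$ to $\M(e)$.
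Appendix~\ref{app:sat} shows that this is unambiguous.
\end{enumerate}

\noindent
The next example shows why the two calculi use different defaults.

\begin{example}
Suppose $\Sc$ contains $e\teq\nth(x,i)$, $e'\teq\nth(y,i)$ and $e\tneq e'$, where $x$ and $y$ are atoms of weight $2$ and $\I(i)=-1$.
Neither read is in bounds, but a model must still give $x$ and $y$ different values.
For $\BASE$ the defaults achieve this: the values are $\langle d_x,d_x\rangle$ and $\langle d_y,d_y\rangle$.
For $\EXT$ the rules achieve it.
\rn{Nth-Split} and \rn{S-Conf} force $x\tneq y\in\Sc$, so \rn{Deq-Ext} gives $u\teq\nth(x,j)$, $v\teq\nth(y,j)$ and $u\tneq v$.
If $\I(j)=0$ and neither variable is read at $1$, the values are $\langle\M(u),d\rangle$ and $\langle\M(v),d\rangle$.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

The correctness of $\BASE$ and $\EXT$ rests on one structural fact: in a saturated configuration, normal forms embed the classes of sequence variables into the words over atoms, and this embedding respects the concatenations in $\Sc$.
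It then suffices to fill in the atoms, with one default per atom for $\BASE$ and a common default for $\EXT$.
The model construction uses neither \rn{Deq-Ext} in $\BASE$ nor \rn{Update-Unit} in $\EXT$.
So, as long as the element sort is uninterpreted, Theorem~\ref{thm:main} remains true when these rules are removed from the respective calculi.

\begin{thebibliography}{9}

\bibitem{AitElHara24}
H.~R. Ait El Hara, F.~Bobot, and G.~Bury.
An SMT theory for n-indexed sequences.
In \emph{SMT 2024}, CEUR Workshop Proceedings 3725, 2024. arXiv:2411.07665.

\bibitem{Bjorner12}
N.~Bj{\o}rner, V.~Ganesh, R.~Michel, and M.~Veanes.
An SMT-LIB format for sequences and regular expressions.
In \emph{SMT 2012}, 2012.

\bibitem{Christ15}
J.~Christ and J.~Hoenicke.
Weakly equivalent arrays.
In \emph{FroCoS 2015}, pages 119--134. Springer, 2015.

\bibitem{deMoura09}
L.~de~Moura and N.~Bj{\o}rner.
Generalized, efficient array decision procedures.
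In \emph{FMCAD 2009}. IEEE, 2009. Also Technical Report MSR-TR-2009-121.

\bibitem{Liang14}
T.~Liang, A.~Reynolds, C.~Tinelli, C.~Barrett, and M.~Deters.
A DPLL(T) theory solver for a theory of strings and regular expressions.
In \emph{CAV 2014}, LNCS 8559, pages 646--662. Springer, 2014.

\bibitem{Sheng22}
Y.~Sheng, A.~N\"otzli, A.~Reynolds, Y.~Zohar, D.~Dill, W.~Grieskamp, J.~Park, S.~Qadeer, C.~Barrett, and C.~Tinelli.
Reasoning about vectors using an SMT theory of sequences.
In \emph{IJCAR 2022}, LNCS 13385, pages 125--143. Springer, 2022.
Version with proofs: arXiv:2205.08095.

\bibitem{Sheng23}
Y.~Sheng, A.~N\"otzli, A.~Reynolds, Y.~Zohar, D.~Dill, W.~Grieskamp, J.~Park, S.~Qadeer, C.~Barrett, and C.~Tinelli.
Reasoning about vectors: Satisfiability modulo a theory of sequences.
\emph{Journal of Automated Reasoning}, 67(3):32, 2023.

\end{thebibliography}

\appendix
\section{Appendix}

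\subsection{Proof of Lemma~\ref{lem:arith}}

\lemarith*

\begin{proof}
(a) If $i\equiv j$, then \rn{S-Prop} gives $i\teq j\in\Ac$, so $\I(i)=\I(j)$.
Taking $j=i$ shows that every integer variable of $\Sc$ occurs in $\Ac$.
Hence, if $\I(i)=\I(j)$, then \rn{S-A} gives $i\teq j\in\Ac$, and \rn{A-Prop} gives $i\teq j\in\Sc$.
The $\Sigma_\LIA$-equalities of $\Sc$ belong to $\Ac$ by \rn{S-Prop}.
If $i\tneq j\in\Sc$, then $i\not\equiv j$ because \rn{S-Conf} does not apply, so $\I(i)\ne\I(j)$.

(b) If $x\equiv y$, then $\ell_x\equiv\ell_y$ by congruence, and (a) applies.
Now let $x\equiv t$ for one of the listed terms $t$.
By \rn{L-Intro}, $\Sc$ contains the flattening of $|t|\teq|t|{\downarrow}$.
The variable naming $|t|$ is equivalent to $\ell_x$, and a variable naming a term $|z|$ on the right is equivalent to $\ell_z$.
The flattening relates these names by $\Sigma_\LIA$-literals.
So by (a) the equation holds with weights in place of lengths.

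(c) If $x\not\equiv\epsilon$, then \rn{L-Valid} gives $\ell_x>0$.
If $x\equiv\epsilon$, then $\epsilon\in\ter{\Sc}$, since a consistent set of flat literals cannot force a variable to equal an uninterpreted constant that it does not mention.
So $\lambda(x)=0$ by (b).
\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:nf}}

\lemnf*

\begin{proof}
By Lemma~\ref{lem:arith}, atoms have positive weight, and every replacement in Definition~\ref{def:nf} preserves weight.
So all normal forms of $x$ have weight $\lambda(x)$.

\smallskip\noindent{\bf Existence:}
We show by induction on $\lambda(x)$ that the one-letter word $x$ has an expansion.
This is clear if $x$ is atomic or $x\equiv\epsilon$.
Otherwise a step turns $x$ into a word $x_1\cdots x_n$ with at least two letters of positive weight.
Then $\lambda(x_m)<\lambda(x)$ for all $m$, so each $x_m$ has an expansion, and the concatenation of these is an expansion of $x$.

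\smallskip\noindent{\bf Uniqueness:}
Suppose $x$ has two different normal forms.
They have the same weight, so neither is a prefix of the other.
They are therefore $\bar w\,a\,\bar z$ and $\bar w\,b\,\bar z'$ with atoms $a\ne b$.
Distinct representatives are not equivalent, so \rn{C-Split} gives one of its first two conclusions, say $\ell_a>\ell_b$ and $a\teq b\cat k$.
Then $b$ and $k$ both have positive weight, so a step applies to $a$.
This is impossible, as $a$ is atomic.

\smallskip
Thus $N(x)$ is well defined and is an expansion of $x$.
In (a), the word $N(x_1)\cdots N(x_n)$ is consequently an expansion of $x_1\cdots x_n$.
It is therefore a normal form of $x$, and so equals $N(x)$.
In (b), equivalent variables admit the same steps and have the same representative, so they have the same expansions.
The converse is given by \rn{C-Eq}.
The last claim follows because $N(a)=a$.
\qed
\end{proof}

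\subsection{Proof of Theorem~\ref{thm:main}, Item 1}

Let a $T_\Seq$-interpretation $\M$ satisfy an inner node $(\Sc,\Ac)$ of $T$.
We show that it satisfies a child other than $\unsat$, once the fresh variables are given suitable values.
As $T$ is finite, a satisfiable root then yields a leaf other than $\unsat$.

The fresh variables do not occur in $(\Sc,\Ac)$, since repeating an application on a branch would be redundant.
Those that name terms receive the values of these terms.
Note also that $x\nf\bar w$ implies $\M(x)=\M(\bar w)$, because Definition~\ref{def:nf} only replaces equals by equals.

\begin{itemize}
\item \rn{A-Conf} and \rn{S-Conf} cannot apply.
\rn{A-Prop}, \rn{S-Prop}, \rn{L-Intro}, \rn{U-Eq} and \rn{C-Eq} add constraints that are true in $\M$, and \rn{Nth-Intro} only names two terms.

\item \rn{S-A}, \rn{Nth-Split} and \rn{L-Valid} list exhaustive cases.
So do \rn{Nth-Unit}, \rn{Update-Unit} and \rn{Nth-Update}, by the definitions of $\nth$ and $\update$.
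For \rn{Update-Bound}, an update changes a sequence only if the index is in bounds and the new entry differs from the old one.
For \rn{Deq-Ext}, different sequences of equal length differ at some position, which we assign to $i$.

\item For \rn{C-Split}, cancel $\M(\bar w)$.
Then $\M(a)$ and $\M(b)$ are prefixes of one sequence.
Either they are equal, or the longer is the shorter followed by a remainder, which we assign to $k$.

\item For each reduction rule, the first conclusion holds if its arithmetic part does.
Otherwise cut $\M(y)$ immediately before and after the block that is extracted, read or overwritten.
The pieces provide the values of the fresh variables in the second conclusion.

\item \rn{Nth-Concat} follows from~\eqref{eq:nth}, and \rn{Update-Concat} from~\eqref{eq:update}.
For \rn{Update-Concat-Inv}, use $|\M(y)|=|\M(x)|$ to cut $\M(y)$ into pieces $\M(z_m)$ of lengths $|\M(w_m)|$.
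By~\eqref{eq:update}, the updated pieces concatenate to $\M(x)=\M(w_1)\cdots\M(w_n)$.
Comparing lengths, the $m$th updated piece is $\M(w_m)$.
\qed
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:main}, Item 2}
\label{app:sat}

Let $\M$ be defined by Steps~\ref{step:sort}--\ref{step:seq} of Section~\ref{sec:correctness}.
The next two lemmas hold however $\nth$ is interpreted out of bounds.

\begin{restatable}{lemma}{lemcommon}
\label{lem:common}
Equivalent variables of $\Sc$ have the same value in $\M$, and $|\M(x)|=\lambda(x)$ for each sequence variable $x$ of $\Sc$.
Moreover, $\M$ satisfies $\Ac$ and every literal of $\Sc$ that is not a read, an update or a disequality between sequences.
\end{restatable}

\begin{restatable}{lemma}{lemrest}
\label{lem:rest}
For both calculi, the following hold.
\begin{enumerate}
\item[(a)] $\M$ satisfies every read that is in bounds.
\item[(b)] $\M$ satisfies every disequality between sequences in $\Sc$.
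\item[(c)] If $\nth(x,i),\nth(y,j)\in\ter{\Sc}$, $\M(x)=\M(y)$ and $\M(i)=\M(j)$, then $x\equiv y$.
\item[(d)] $\M$ satisfies every update.
\end{enumerate}
\end{restatable}

By Lemma~\ref{lem:rest}(c) and~\eqref{eq:result}, two reads whose arguments have the same values have equivalent results.
So Step~\ref{step:nth} is unambiguous, and it makes $\M$ satisfy the reads that are not in bounds.
The two lemmas cover all other members of $\Sc\cup\Ac$.
Rules only add constraints, so $\M$ also satisfies $\Sc_0\cup\Ac_0$.
\qed

\subsection{Proof of Lemma~\ref{lem:common}}

\lemcommon*

\begin{proof}
Equivalent variables have the same value by Lemma~\ref{lem:arith}(a), Step~\ref{step:var} and Lemma~\ref{lem:nf}(b).
The length of $\M(x)$ is the weight of $N(x)$, which is $\lambda(x)$.
The constraints of $\Ac$ hold by the choice of $\I$.
We go through the literals of $\Sc$.
\begin{itemize}
\item Equalities between variables have just been treated, and $\Sigma_\LIA$-literals hold by Lemma~\ref{lem:arith}(a).
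\item For $u\tneq v$, the two classes differ because \rn{S-Conf} does not apply.
\item For $i\teq|x|$, we have $i\equiv\ell_x$, so $\M(i)=\lambda(x)=|\M(x)|$.
\item For $x\teq\epsilon$, we have $|\M(x)|=\lambda(x)=0$.
\item For $x\teq\unit(u)$, we have $\lambda(x)=1$, so $N(x)$ is a single atom $a$.
Then $a\equiv x\equiv\unit(u)$ by Lemma~\ref{lem:nf}(b), and $\M(x)=\langle\M(u)\rangle$.
\item $x\teq x_1\cat\cdots\cat x_n$ holds by Lemma~\ref{lem:nf}(a).
\item For $x\teq\extract(y,i,j)$, the conclusion given by \rn{R-Extract} consists of constraints of the kinds above, so it holds in $\M$.
Either conclusion implies the literal, by the definition of $\extract$.
\qed
\end{itemize}
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rest}}

\lemrest*

\begin{proof}[for $\BASE$]
The conclusions given by \rn{R-Nth} and \rn{R-Update} hold in $\M$ by Lemma~\ref{lem:common}.
For a read in bounds, \rn{R-Nth} gives its second conclusion, which implies the read.
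Either conclusion of \rn{R-Update} implies the update.
This proves (a) and (d).

The values of distinct atoms are nonempty and have distinct first entries.
Indeed, a non-unit atom $a$ starts with its own element $d_a$, and two unit atoms with the same entry are equivalent by congruence, hence identical.
So $N(x)$ can be recovered from $\M(x)$, one atom at a time from the left.
Thus $\M(x)=\M(y)$ implies $N(x)=N(y)$, and then $x\equiv y$ by Lemma~\ref{lem:nf}(b).
This proves (c), and also (b) because \rn{S-Conf} does not apply.
\qed
\end{proof}

\begin{proof}[for $\EXT$]
We use Lemma~\ref{lem:common} throughout.
In particular, a variable that names an index $i-o_m$ has the value of that term.

\smallskip
(a) Let $e\teq\nth(y,i)$ be in bounds, so that $N(y)$ is nonempty.
Suppose first that $N(y)$ is a single atom $a$, so that $y\equiv a$.
If $a$ is not a unit atom, the read holds by Step~\ref{step:atom}.
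If $a$ is a unit atom with $a\equiv\unit(u)$, then $\I(i)=0$ and \rn{Nth-Unit} gives $e\teq u$, so the read holds again.
Now suppose $N(y)=w_1\cdots w_n$ with $n\ge2$.
Then \rn{Nth-Concat} gives a read $e\teq\nth(w_m,i-o_m)$ that is in bounds.
It holds by the first case, and it implies the original read by~\eqref{eq:nth}.

\smallskip
(b) Let $x\tneq y\in\Sc$.
If \rn{Deq-Ext} gives its first conclusion, then $\M(x)$ and $\M(y)$ differ in length.
Otherwise it gives reads of $x$ and $y$ in bounds, at the same position and with results $u\tneq v$.
By (a), $\M(x)$ and $\M(y)$ differ at that position.

\smallskip
(c) We have $i\teq j\in\Ac$ by Lemma~\ref{lem:arith}(a) and \rn{S-Prop}.
So \rn{Nth-Split} gives $x\teq y$ or $x\tneq y$, and (b) excludes the latter.

\smallskip
(d) Let $x\teq\update(y,i,v)\in\Sc$ and $q=\I(i)$.
By Lemma~\ref{lem:arith}(b), $x$ and $y$ have the same weight $L$.
We use induction on $L$.
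If $q<0$ or $q\ge L$, then \rn{Update-Bound} gives $x\teq y$, and the update holds.
So assume $0\le q<L$, which makes $N(x)$ and $N(y)$ nonempty.

\emph{Case 1: $N(y)$ or $N(x)$ is $w_1\cdots w_n$ with $n\ge2$.}
Then \rn{Update-Concat} or \rn{Update-Concat-Inv}, respectively, gives updates $x_m\teq\update(y_m,i-o_m,v)$ such that
\[
\M(x)=\M(x_1)\cdots\M(x_n)\qquad\text{and}\qquad\M(y)=\M(y_1)\cdots\M(y_n).
\]
Here $(x_m,y_m)$ is $(z_m,w_m)$ for the first rule and $(w_m,z_m)$ for the second.
In both cases $\lambda(x_m)=\lambda(y_m)=\lambda(w_m)<L$.
So these updates hold by induction, and the value of $o_m$ is $|\M(y_1)\cdots\M(y_{m-1})|$.
By~\eqref{eq:update}, the original update holds.

\emph{Case 2: $N(x)$ and $N(y)$ are single atoms.}
These atoms are equivalent to $x$ and $y$, respectively.
By \rn{Nth-Intro}, $\nth(x,i)\in\ter{\Sc}$.
For this term \rn{Nth-Update} can only give its second conclusion, $\nth(x,i)\teq v$.
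So $\M(x)[q]=\M(v)$ by (a).

It remains to show $\M(x)[p]=\M(y)[p]$ for $0\le p<L$ with $p\ne q$.
Suppose $x$ or $y$ is read at $p$, through a term $\nth(z,j)$.
For that term \rn{Nth-Update} can only give its third conclusion, $\nth(x,j)\teq\nth(y,j)$, and the two entries agree by (a).
Suppose instead that neither is read at $p$.
Since $p\ne q$, we have $L\ge2$, so neither atom is a unit atom.
By Step~\ref{step:atom}, both entries are $d$.
\qed
\end{proof}

\end{document}
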